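# A Short Convergence Proof for the Improved Full-Newton-Step Infeasible Interior-Point Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lešaja and Ozen [6] proposed an infeasible interior-point method for the monotone Linear Complementarity Problem (*LCP*) that takes one full Newton step per iteration. We give a short, self-contained proof of their convergence theorem, with their constants. Suppose that the starting point is centered and dominates some solution componentwise. Then, for every barrier update parameter $0<\theta\le 1/(39+n)$, all iterates are positive and have proximity at most $1/5$ to the central path. For $n\ge2$, the complementarity gap falls below $\epsilon$ once the number of iterations reaches $\theta^{-1}\log\frac{51(x^0)^Ts^0}{50\epsilon}$. The proof uses two applications of monotonicity and elementary inequalities.

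**Key words:** linear complementarity problems, infeasible interior-point method, full-Newton-step, iteration bound

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the Linear Complementarity Problem asks for $x,s\in\mathbb R^n$ with

$$
s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1}
$$

where $xs$ is the componentwise product. We treat the *monotone* case: $f^TMf\ge0$ for all $f\in\mathbb R^n$. The matrix $M$ need not be symmetric.

Infeasible Interior-Point Methods (*IPMs*) with full Newton steps were introduced for linear optimization by Roos [7]. An iteration of his method consists of a feasibility step and several centering steps. A method of this kind for (1) is given in [5], and a recent treatment of $P_*(\kappa)$-problems in [4]. Roos [8] later removed the centering steps, using the update parameter $\theta=1/(8n)$. Kheirfam extended that approach to horizontal *LCP* [1] and to another search direction [2].

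Lešaja and Ozen [6] gave a method without centering steps for (1), with $\theta$ as large as $1/(39+n)$. Their main result, Theorems 3.3 and 4.1 of [6], says that the iterates stay near the central path and bounds the number of iterations. Their argument imports an extremal lemma from [8], an estimate for the scaled Newton system, and bounds on the size of the iterates. It ends with a numerical search for the parameters.

Shortening those estimates would not be enough to obtain the stated constants. Lemma 4 of [6] requires a quantity $\omega(v)$ to be less than $1-\theta$. The upper bound for $\omega(v)$ printed after equation (22) there is at least $81\theta^2n^2$, which exceeds $1$ when $\theta=1/(39+n)$ and $n\ge5$.

We prove the result directly. The residual can be removed from the Newton system in two ways: by comparing a solution with the starting point, or by comparing it with the current point. The two resulting errors have opposite signs, and a single inequality bounds their combined size. We mix the two comparisons so that the errors balance, and the triangle inequality then gives the proximity estimate. The proof uses no external lemma and no computer calculation, and it does not need the existence of the central path. The additional assumption $\max\{\|Me\|_\infty,\|q\|_\infty\}\le\gamma_d$ of [6] is not needed either.

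Several ingredients are standard. Shifting the Newton direction by a multiple of $(x^0-x^*,s^0-s^*)$, where $(x^0,s^0)$ is the starting point and $(x^*,s^*)$ a solution, is a classical device. So is comparing the iterate with a convex combination of these two points; see [10, Chapter 6] and [4, Lemmas 4.4 and 4.6]. Comparisons with $(x-x^*,s-s^*)$ are familiar from local convergence theory. The use of sums and differences of scaled directions is also well known [3, 9]. What we have not seen elsewhere is the truncation and balancing in Lemma 1.

Section 2 recalls the method. Section 3 proves that it is well defined, and Section 4 derives the iteration bound. Section 5 gives an example concerning the scope of the theorem, which the proof does not use. Section 6 concludes.

## 2. Algorithm

Products, quotients, powers, absolute values, maxima and inequalities of vectors are taken componentwise. The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm.

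Throughout, we assume that the monotone problem (1) has a solution $(x^*,s^*)$ and that the starting point satisfies

$$
x^0,s^0>0,\qquad x^0s^0=\mu^0e,\qquad x^*\le x^0,\qquad s^*\le s^0. \tag{2}
$$

This includes the choice analyzed in [6], namely $x^0=\gamma_pe$ and $s^0=\gamma_de$ with $\|x^*\|_\infty\le\gamma_p$ and $\|s^*\|_\infty\le\gamma_d$.

Let $r^0=s^0-Mx^0-q$. For $0<\nu\le1$, we call $(x,s)$ *strictly feasible for $LCP_\nu$* if

$$
s-Mx-q=\nu r^0,\qquad x,s>0 .
$$

We always put $\mu=\nu\mu^0$, and we measure proximity to the central path by

$$
\delta(x,s;\mu)=\delta(v)=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{xs/\mu}.
$$

The starting point is strictly feasible for $LCP_1$ and has $v=e$.

Fix $0<\theta<1$, and write $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. The search direction is defined by

$$
M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=\mu^+e-xs. \tag{3}
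$$

It exists and is unique because $M+\operatorname{diag}(s/x)$ is positive definite. The new point $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ satisfies $s^+-Mx^+-q=\nu^+r^0$.

> **Algorithm** (Lešaja and Ozen [6])
>
> **Input:** $\epsilon>0$, $\theta\in(0,1)$, and $(x^0,s^0)$ as in (2).
>
> Set $(x,s,\mu,\nu)=(x^0,s^0,\mu^0,1)$.
>
> **while** $\max\{x^Ts,\|s-Mx-q\|\}\ge\epsilon$: solve (3) and replace $(x,s,\mu,\nu)$ by $(x^+,s^+,\mu^+,\nu^+)$.

Table 1 lists the parameters of [6]. For each column, Theorem 3.3 of [6] states that an iterate of the Algorithm with $\delta\le\tau$ is followed by a strictly feasible iterate with $\delta\le\tau$. Theorem 4.1 and Table 2 of [6] give the iteration bound $\theta^{-1}\log\big(C(x^0)^Ts^0/\epsilon\big)$. The threshold $\tau$ has no influence on the iterates.

| $\theta$ | $1/(39+n)$ | $1/(40+n)$ | $1/(53+n)$ | $1/(170+n)$ |
|---|---|---|---|---|
| $\tau$ | $1/5$ | $1/4$ | $1/3$ | $1/2$ |
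| $C$ | $51/50$ | $33/32$ | $19/18$ | $9/8$ |

Table 1: *The parameters and constants of [6]*

## 3. Analysis of the Algorithm

Let $(x,s)$ be strictly feasible for $LCP_\nu$. Put $t=\theta/(1-\theta)$, so that $\mu/\mu^+=1+t$. The scaled sum and difference of the directions are

$$
p=\frac{s\Delta x+x\Delta s}{\mu^+v}=v^{-1}-v-tv,\qquad u=\frac{s\Delta x-x\Delta s}{\mu^+v}. \tag{4}
$$

By (3),

$$
\frac{x^+s^+}{\mu^+}=e+\frac{\Delta x\Delta s}{\mu^+}=e+\frac{1-\theta}{4}\,(p^2-u^2). \tag{5}
$$

Since $p$ is known explicitly, the task is to bound $u$.

Define the nonnegative vectors

$$
\hat x=\nu(x^0-x^*),\qquad \hat s=\nu(s^0-s^*),\qquad \bar x=x^*+\hat x,\qquad \bar s=s^*+\hat s .
$$

The residual has the two representations

$$
\nu r^0=\hat s-M\hat x=(s-s^*)-M(x-x^*). \tag{6}
$$

We also have

$$
\bar x\bar s\le\mu e. \tag{7}
$$

Indeed, if $x_i^*=0$, then $\bar x_i=\nu x_i^0$ and $\bar s_i\le s_i^0$. The case $s_i^*=0$ is symmetric.

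The errors caused by the two representations in (6) are measured by

$$
\alpha=\frac{s\hat x+x\hat s}{\mu}\ge0,\qquad \beta=\frac{sx^*+xs^*}{\mu}\ge0 .
$$

The first lemma balances them.

**Lemma 1.** *If $v\ge e/2$, there are $\lambda\in[0,1]$ and a vector $m\ge0$ such that*

$$
|\lambda\alpha-(1-\lambda)\beta|\le m+e,\qquad \|m\|_\infty\le\tfrac14\|v\|^2,\qquad \|m\|_1\le\tfrac12\|v\|^2 .
$$

**Proof.** Let $g=\bar x\bar s/\mu$, so that $0\le g\le e$. By (6), $s-\bar s=M(x-\bar x)$. Hence $(x-\bar x)^T(s-\bar s)\ge0$, that is,

$$
e^T(\alpha+\beta-g)\le\|v\|^2 . \tag{8}
$$

Put $\alpha'=\max\{\alpha-e,0\}$ and $\beta'=\max\{\beta-e,0\}$. We claim that $\alpha'+\beta'\le\alpha+\beta-g$. If $\alpha_i'+\beta_i'>0$, the truncation has removed at least $1\ge g_i$ from $\alpha_i+\beta_i$. Otherwise the claim follows from the arithmetic-geometric mean inequality, which gives $\alpha_i+\beta_i\ge2v_i\sqrt{g_i}\ge g_i$.

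By (8), the numbers $A=e^T\alpha'$ and $B=e^T\beta'$ therefore satisfy $A+B\le\|v\|^2$. Choose $\lambda\in[0,1]$ with $\lambda A=(1-\lambda)B$. This common value equals $\lambda(1-\lambda)(A+B)$, so it is at most $\|v\|^2/4$. Thus $\lambda\alpha'$ and $(1-\lambda)\beta'$ are nonnegative vectors, each with sum at most $\|v\|^2/4$, and

$$
m=|\lambda\alpha'-(1-\lambda)\beta'|
$$

satisfies both norm bounds. The first inequality of the lemma holds because all entries of $\alpha-\alpha'$ and $\beta-\beta'$ lie in $[0,1]$. ∎

We now apply monotonicity to the Newton direction, combining the two representations in (6) with weights $\lambda$ and $1-\lambda$.

**Lemma 2.** *Let $v\ge e/2$, take $m$ from Lemma 1, and put $\rho=\max\{v,v^{-1}\}$ and $h=t(m+2e)\rho$. There is a vector $z$ with*

$$
|z|\le h,\qquad \|u+z\|\le2\delta(v)+\|h\| .
$$

**Proof.** With $\lambda$ from Lemma 1, set

$$
a=\lambda\hat x-(1-\lambda)x^*,\qquad b=\lambda\hat s-(1-\lambda)s^*,\qquad
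y=t\,\frac{sa+xb}{\mu v},\qquad z=t\,\frac{sa-xb}{\mu v}.
$$

Then $y=t\big(\lambda\alpha-(1-\lambda)\beta\big)/v$, so Lemma 1 gives $|y|+t\rho\le h$. By (7),

$$
-ab\le\lambda(1-\lambda)(\hat xs^*+x^*\hat s)\le\tfrac14\bar x\bar s\le\tfrac14\mu e .
$$

Hence $z^2=y^2-4t^2ab/\mu\le y^2+t^2e$, and so $|z|\le|y|+te\le h$.

Let $f=\Delta x+\theta a+\theta(1-\lambda)x$. By (3) and (6), $Mf=\Delta s+\theta b+\theta(1-\lambda)s$. Using (4) and $\theta/\mu^+=t/\mu$, we get

$$
\frac{sf+x(Mf)}{\mu^+v}=(v^{-1}-v)+y+(1-2\lambda)tv,\qquad
\frac{sf-x(Mf)}{\mu^+v}=u+z .
$$

The squared norm of the first vector minus that of the second is $4\mu f^TMf/(\mu^+)^2\ge0$. The first vector has norm at most $2\delta(v)+\|h\|$, because $|y|+tv\le h$. ∎

It remains to insert the values of the parameters.

**Theorem 3.1.** *Assume (2), and let $0<\theta\le1/(39+n)$. Let $(x,s)$ be any point that is strictly feasible for $LCP_\nu$ and has $\delta(x,s;\mu)\le1/5$. Then $(x^+,s^+)$ is strictly feasible for $LCP_{\nu^+}$, and $\delta(x^+,s^+;\mu^+)\le1/5$.*

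**Proof.** We first bound $h$. Since $\|\rho-\rho^{-1}\|=2\delta(v)\le0.4<1.22-1/1.22$, we have $\rho\le1.22\,e$. In particular $v\ge e/2$, so the lemmas apply. The identity $\rho-\rho^{-1}=(\rho-e)(e+\rho^{-1})$ gives

$$
\|\rho-e\|\le\frac{0.4}{1+1/1.22}<0.22 .
$$

Consequently $\|v\|^2\le N:=(\sqrt n+0.22)^2$. From $t\le1/(38+n)$ and $0.44\sqrt n\le0.004\,n+12.1$ we obtain $t(N+24)\le1.004$. By Lemma 1, the vector $c=t(m+2e)$ satisfies

$$
\|c\|_\infty\le\tfrac14t(N+8)\le0.251,
$$

$$
\|c\|^2\le t^2\big(\|m\|_\infty\|m\|_1+4\|m\|_1+4n\big)\le t^2\big(\tfrac18N^2+6N\big)\le\tfrac18t^2(N+24)^2<0.355^2 .
$$

As $h=c\rho=c+c(\rho-e)$, it follows that

$$
\|h\|_\infty\le0.251\cdot1.22<0.307,\qquad \|h\|\le0.355+0.251\cdot0.22<0.411 .
$$

Next we bound the last term of (5). By Lemma 2, $w=u+z$ has $\|w\|\le0.811$. Expanding $u^2=(w-z)^2$ gives

$$
\|u^2\|\le\|w\|^2+\|h\|_\infty\big(2\|w\|+\|h\|\big)\le0.811^2+0.307\cdot2.033<1.282 .
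$$

By (4) and $10\sqrt n\le n+25$, we have $\|p\|\le0.4+(\sqrt n+0.22)/(38+n)\le0.5$. Since $p^2$ and $u^2$ are nonnegative, (5) yields

$$
\Big\|\frac{x^+s^+}{\mu^+}-e\Big\|\le\tfrac14\sqrt{\|p\|^4+\|u^2\|^2}\le\tfrac14\sqrt{0.5^4+1.282^2}<0.327 .
$$

Thus $x^+s^+>0$. By (3), also $sx^++xs^+=xs+\mu^+e>0$, so $x^+$ and $s^+$ are both positive. Finally, with $v^+=\sqrt{x^+s^+/\mu^+}$,

$$
4\delta(v^+)^2=\sum_{i=1}^n\frac{\big((v_i^+)^2-1\big)^2}{(v_i^+)^2}\le\frac{0.327^2}{1-0.327}<0.16 ,
$$

that is, $\delta(v^+)<1/5$. ∎

The starting point has $\delta=0$, and every column of Table 1 has $\theta\le1/(39+n)$ and $\tau\ge1/5$. Induction therefore gives Theorem 3.3 of [6] for all four columns at once.

**Corollary 3.2.** *Assume (2), and let $0<\theta\le1/(39+n)$. Every iterate of the Algorithm is strictly feasible for its problem $LCP_\nu$ and has $\delta\le1/5$. In particular, for each pair $(\theta,\tau)$ in Table 1, every iterate has $\delta\le\tau$.*

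## 4. Complexity analysis

As in the proof of Theorem 4.1 of [6], we take $n\ge2$. Let $(x^k,s^k)$ denote the point obtained after $k$ steps.

**Theorem 4.1.** *Assume (2), and let $n\ge2$ and $0<\theta\le1/(39+n)$. Then*

$$
(x^k)^Ts^k\le\tfrac{51}{50}(1-\theta)^k(x^0)^Ts^0,\qquad s^k-Mx^k-q=(1-\theta)^kr^0 . \tag{9}
$$

*Consequently $(x^k)^Ts^k<\epsilon$ for every positive integer $k$ with*

$$
k\ge\frac1\theta\log\frac{51(x^0)^Ts^0}{50\,\epsilon}. \tag{10}
$$

*Both parts of the stopping test are met for every positive integer $k$ with*

$$
k\ge\frac1\theta\log\frac{\max\{\frac{51}{50}(x^0)^Ts^0,\ \|r^0\|\}}{\epsilon}. \tag{11}
$$

**Proof.** We show by induction that $\|v\|^2\le51n/50$ at every iterate. Initially $v=e$. For the inductive step, Corollary 3.2 gives $4\delta(v)^2\le8/50\le4n/50$, and we have $51t\le2$. Hence, by (4),

$$
\|p\|^2=4\delta(v)^2+2t\big(\|v\|^2-n\big)+t^2\|v\|^2\le\frac n{50}\,(4+2t+51t^2)\le\frac{4n}{50}(1+t).
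$$

Summing the entries of (5) and using $(1-\theta)(1+t)=1$, we obtain $\|v^+\|^2\le n+n/50$.

After $k$ steps we have $\nu=(1-\theta)^k$. Together with $x^Ts=\nu\mu^0\|v\|^2$ and $n\mu^0=(x^0)^Ts^0$, this proves (9). The remaining claims follow from $(1-\theta)^k<\exp(-k\theta)$ for $k\ge1$. ∎

For $\theta=1/(39+n)$, the right-hand side of (10) is

$$
(39+n)\log\frac{51(x^0)^Ts^0}{50\,\epsilon},
$$

the bound in Theorem 4.1 of [6]. The bounds for the other columns of Table 1 follow because $C\ge51/50$ in each of them.

The proof in [6] measures accuracy by the gap $x^Ts$ alone. The same bound covers the residual whenever $\|r^0\|\le\frac{51}{50}(x^0)^Ts^0$. In general the term $\|r^0\|$ cannot be omitted from (11), since the residual formula in (9) is an identity.

We also recover Corollary 4.2 of [6].

**Corollary 4.2.** *Let $x^0=\gamma_pe$ and $s^0=\gamma_de$ satisfy (2), let $n\ge2$, and take $\theta$ from Table 1. For fixed $\gamma_p$ and $\gamma_d$, the gap falls below $\epsilon$ within $O(n\log\frac n\epsilon)$ iterations. If $\|r^0\|_\infty\le3\gamma_d$, as in [6], the Algorithm stops within $O(n\log\frac n\epsilon)$ iterations.*

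**Proof.** Insert $(x^0)^Ts^0=n\gamma_p\gamma_d$ in (10), and additionally $\|r^0\|\le3\gamma_d\sqrt n$ in (11). ∎

## 5. An example

Corollary 3.2, like Theorem 3.3 of [6], concerns iterates of the Algorithm. For $\tau=1/5$, Theorem 3.1 covers every point of the neighborhood. We do not claim this stronger property for the other thresholds, and the following example shows that it fails for the last column of Table 1.

Let $\ell=n-2\to\infty$, $\theta=1/(170+n)$, $x^0=s^0=e$ and $\mu=\nu=\ell^{-4}$. Let the only nonzero entries of $M$ and $q$ be

$$
M_{i1}=-M_{1i}=\ell^{-3}\Big(1-\frac4{5\ell}\Big),\qquad M_{i2}=-M_{2i}=\ell^{-2}\quad(i\ge3),\qquad q_2=\frac{(\ell+1)\nu}{1-\nu}.
$$

Then $M$ is skew-symmetric and $(0,q)$ solves (1). Both $\|Me\|_\infty$ and $\|q\|_\infty$ tend to zero, so the assumptions of [6] on the data hold for large $\ell$. Take

$$
x=\nu e+\big(\ell/2,\ 1/2,\ \ell^{-2},\dots,\ell^{-2}\big)^T,\qquad s=Mx+q+\nu r^0 .
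$$

Then $s_1=4\nu/(5\ell)$, $s_2=2\nu$, and $s_i=\ell^{-2}(1+O(1/\ell))$ for $i\ge3$. Hence $v_1^2\to2/5$, $v_2^2\to1$, and $v_i^2=1+O(1/\ell)$ for $i\ge3$. It follows that $4\delta(v)^2\to9/10$, so $\delta(v)<1/2$ for large $\ell$.

Write $\xi=\Delta x/x$ and $\sigma=\Delta s/s$. By symmetry, each of these vectors is constant on the indices $i\ge3$. Put $\eta=\ell\xi_3$. After scaling its rows, (3) becomes a system in six unknowns whose coefficients and right-hand sides converge to those of

$$
\tfrac45\sigma_1=-\eta-1,\qquad 2\sigma_2=-\eta,\qquad 2\sigma_3=\xi_1+\xi_2,
$$

$$
\xi_1+\sigma_1=\tfrac32,\qquad \xi_2+\sigma_2=0,\qquad \sigma_3=0 .
$$

This limit system is nonsingular and gives $\xi_1=\sigma_2=-\xi_2=11/14$ and $\sigma_1=5/7$. Therefore $(v_1^+)^2\to60/49$ and $(v_2^+)^2\to75/196$. The contribution of these two indices to $4\delta(v^+)^2$ tends to

$$
\frac{121}{2940}+\frac{14641}{14700}>1 .
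$$

Thus $\delta(v^+)>1/2$ for large $\ell$. By Corollary 3.2, the Algorithm never visits such a point $(x,s)$.

## 6. Concluding remarks

Under assumption (2), we have proved the convergence theorem of [6] for all four of its parameter pairs, together with its iteration bounds for the complementarity gap. Apart from the solvability of (3), monotonicity enters twice: for the current point in Lemma 1, and for the Newton direction in Lemma 2.

Two steps in Lemma 1 allow $\theta$ to be as large as $1/(39+n)$. Truncation lowers the bound on the total error from about $2n$ to about $n$. Balancing then leaves a positive part and a negative part, each of total size at most about $n/4$. We do not claim that the resulting value of $\theta$ is optimal.
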